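\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\heta}{\hat{\eta}}
\newcommand{\cB}{\mathcal{B}}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}

\title{Limits on the Gain from Marginalization\\ in High-Dimensional Sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether marginal sequential Monte Carlo (SMC) needs fewer particles than standard SMC with the same proposals in order to estimate normalizing constants. We consider multinomial resampling, a fixed horizon and $e^{rd+o(d)}$ particles in dimension $d$. We assume that the proposals dominate the dynamics and that certain log-likelihood ratios obey a law of large numbers. We then give explicit exponents $r_-\le r_+$ such that marginal SMC collapses for $r<r_-$ and is accurate for $r>r_+$. The upper exponent is the exact threshold of standard SMC, and the lower one is exact for the independent particle filter. The two coincide whenever the proposal's Kullback--Leibler error at the hardest step is at most half of a conditional mutual information of the target. Marginalization then leaves the exponent unchanged, even if it makes the asymptotic variance bounded in $d$. For identical independent coordinates with bounded weights, it can reduce the exponent by at most a fixed factor. Between $r_-$ and $r_+$ no threshold need exist: in one model the algorithm is accurate, collapses, and is accurate again as $r$ increases. Finally, under domination alone, marginalization never increases the variance of unnormalized estimates, for any number of particles.
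\end{abstract}

\section{Introduction}

Sequential Monte Carlo (SMC) methods propagate a weighted sample through a sequence of distributions and estimate their normalizing constants along the way \citep{delmoral}. Standard SMC weights each new particle by comparing it with its own parent. Marginal SMC compares it with the whole previous generation. Examples are the marginal particle filter \citep{klaas}, the independent particle filter \citep{lin} and population schemes for approximate Bayesian computation \citep{beaumont}. With $N$ particles, a direct implementation costs $O(N^2)$ per step rather than $O(N)$.

\citet{cj} proved limit theorems for these algorithms and showed that marginal particle filters have no larger asymptotic variance than their standard counterparts. They left open how large the gain is and whether it repays the extra cost. Their variance formula suggests that the gain can be enormous. It depends on a proposal only through a one-time marginal, and so can stay bounded in the dimension when the standard variance grows exponentially. In the same spirit, \citet{morzfeld} found in a simplified Gaussian setting that \emph{exact} marginal weights need a sample size only linear in the dimension. Standard particle filters typically need an exponential one \citep{bengtsson,snyder}.

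The exact marginal weights are not available, however. The algorithm replaces each of them by a ratio of two $N$-term mixtures, and it has been argued heuristically that such mixtures degenerate in high dimension \citep{quinn}. Moreover, even for plain importance sampling the required sample size is governed by a Kullback--Leibler divergence and not by a variance \citep{cd}. This paper bounds the sample size required by the marginal algorithm as it is actually run, when both the dynamics and the proposal depend on the previous state.

Our main result (Theorem~\ref{thm:main}) is an explicit lower bound on the exponential growth rate of $N$ needed to estimate the normalizing constants. It holds under a law of large numbers for log-likelihood ratios and requires no product structure. It is exact for independent proposals, and for all proposals whose error is small compared with the memory of the target (Corollary~\ref{cor:nogain}). In the latter case the marginal and standard algorithms have \emph{the same} exponent. For independent linear Gaussian coordinates with the locally optimal proposal and a long horizon, it follows that the quadratic cost is never repaid (Corollary~\ref{cor:gauss}).

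A second bound covers every dominating proposal in a product model (Theorem~\ref{thm:hell}). For poor proposals the gain can be exponentially large, but accuracy need not be monotone in $N$ (Proposition~\ref{prop:nonmono}). We also prove that marginalization never increases the variance of unnormalized estimates at finite $N$ (Proposition~\ref{prop:finite}). \citet{lai} obtained this for a single step and noted that the comparison of the complete algorithms does not follow from their argument.

Section~\ref{sec:setting} describes the algorithms, Section~\ref{sec:results} states the results and Section~\ref{sec:discussion} discusses their scope. All proofs are in the appendices.

\section{Marginal and standard sequential Monte Carlo methods}
\label{sec:setting}

We use the framework of \citet{cj}, written in terms of densities with respect to $\sigma$-finite measures $\rmd x$ on Polish spaces $E_0,\dots,E_n$. Let $K_k(u,x)$ and $M_k(u,x)$ be Markov transition densities, describing the dynamics and the proposal. Let $U_k\ge0$ be potentials and put $Q_k=U_kK_k$. Time $-1$ carries a single dummy state, so $Q_0$ and $M_0$ are initial densities.

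We rescale each $U_k$ by a constant so that the targets $\heta_k=\heta_{k-1}Q_k$ are probability densities. This does not affect the particles. The marginal proposals are $\eta_k=\heta_{k-1}M_k$.

Both algorithms produce measures
\[
\gamma_k=\sum_{i=1}^N w_k^i\,\delta_{X_k^i},\qquad Z_k=\gamma_k(1),
\]
starting from the unit mass $\gamma_{-1}$. At time $k$, independently for each $i$, a parent $\widetilde X^i$ is drawn from $\gamma_{k-1}/Z_{k-1}$ and $X_k^i$ is drawn from $M_k(\widetilde X^i,\cdot)$. The new particles are thus conditionally i.i.d.\ with density $\nu_k=\gamma_{k-1}M_k/Z_{k-1}$. Their weights are
\begin{equation}\label{eq:weights}
w_k^i=\frac{Z_{k-1}}{N}\,\frac{\gamma_{k-1}Q_k(X_k^i)}{\gamma_{k-1}M_k(X_k^i)}\quad\text{(marginal)},\qquad
w_k^i=\frac{Z_{k-1}}{N}\,\frac{Q_k(\widetilde X^i,X_k^i)}{M_k(\widetilde X^i,X_k^i)}\quad\text{(standard)}.
\end{equation}
If $Z_{k-1}=0$, all later measures are zero. Because of the rescaling, $Z_k$ is the usual estimate of the normalizing constant divided by its true value.

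We consider a sequence of models indexed by $d$, with $n$ fixed and $N=N_d$. An algorithm is \emph{accurate} if $\max_{m\le n}|Z_m-1|\to0$ in probability as $d\to\infty$. It \emph{collapses} if $\min_{m\le n}Z_m\to0$ in probability.

Two families of path laws describe the problem:
\[
P^m(x_{0:m})=\prod_{k=0}^mQ_k(x_{k-1},x_k),\qquad R^k(x_{0:k})=P^{k-1}(x_{0:k-1})\,M_k(x_{k-1},x_k).
\]
In a state space model, $P^m$ is the smoothing distribution. Subscripts denote marginal densities, and $R_{j,k}$ stands for $R^k_{j,k}$. In particular $P^m_{-1,k}=P^m_k$ and $R_{-1,k}=\eta_k$.

\subsection{Examples of high-dimensional models}
\label{sec:examples}

In a \emph{product model} the state has $d$ coordinates, and $Q_k$ and $M_k$ are products over the coordinates. The factors may be identical. They may also be $d$ copies of a state space model, each conditioned on its own observations, with the $d$ observation sequences drawn i.i.d. The latter is the usual test case for the collapse of particle filters.

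\section{Sample size results}
\label{sec:results}

\begin{assumption}\label{ass:dom}
The densities $Q_k$ and $M_k$ are finite, the normalizing constants are positive and finite, and $M_k(u,x)>0$ whenever $Q_k(u,x)>0$.
\end{assumption}

We begin with a comparison that holds in every dimension. It is proved in Appendix~\ref{app:finite}.

\begin{prop}[Finite-sample comparison]\label{prop:finite}
Under Assumption~\ref{ass:dom}, let $\gamma_n^{\rm M}$ and $\gamma_n^{\rm S}$ be the outputs of the marginal and standard algorithms, with the same $N\ge1$. Then $\E[\gamma_n^{\rm M}(\varphi)^q]\le\E[\gamma_n^{\rm S}(\varphi)^q]$ for every measurable $\varphi\ge0$ and every integer $q\ge1$. For real $\varphi$ with $\E[\gamma_n^{\rm S}(|\varphi|)^2]<\infty$, we have $\operatorname{var}\gamma_n^{\rm M}(\varphi)\le\operatorname{var}\gamma_n^{\rm S}(\varphi)$.
\end{prop}

To measure the size of the gain we use a second assumption.

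\begin{assumption}\label{ass:lln}
For all $-1\le j<k\le m\le n$ there are finite constants $\kappa^m_{j,k}$ and $I^m_{j,k}$ such that, in $P^m$-probability as $d\to\infty$,
\[
\frac1d\log\frac{P^m_{j,k}(X_j,X_k)}{R_{j,k}(X_j,X_k)}\to\kappa^m_{j,k},\qquad
\frac1d\log\frac{P^m_{j,k}(X_j,X_k)}{P^m_j(X_j)P^m_k(X_k)}\to I^m_{j,k}.
\]
\end{assumption}

For identical coordinates, $\kappa^m_{j,k}=\KL(P^m_{j,k}\|R_{j,k})$ and $I^m_{j,k}$ is the mutual information of $X_j$ and $X_k$ under $P^m$, both computed for one coordinate. The assumption holds whenever these are finite. With i.i.d.\ observation sequences it holds for almost every realization of the data, with the constants averaged over the observations, provided that the averages are finite. Both facts follow from the strong law of large numbers.

We abbreviate
\[
\kappa^m_k=\kappa^m_{k-1,k},\qquad D^m_k=\kappa^m_{-1,k},\qquad r_+=\max_{0\le k\le m\le n}\kappa^m_k .
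\]
Here $\kappa^m_k$ measures the error of the proposal for the pair of parent and child, and $D^m_k$ measures its error for the child alone. For each $m$ define $s^m_{-1}(r)=0$ and, for $0\le k\le m$,
\begin{equation}\label{eq:rec}
s^m_k(r)=\min_{-1\le j<k}\Big\{\kappa^m_{j,k}+\big(\alpha^m_k(r)-I^m_{j,k}\big)_+\Big\}-r,\qquad
\alpha^m_k(r)=\max_{-1\le i<k}\big\{s^m_i(r)+I^m_{i,k}\big\}.
\end{equation}
By induction, these $s^m_k$ are continuous and decrease with slope at most $-1$. We let $r_-$ be the unique zero of $\max_{0\le k\le m\le n}s^m_k(r)$. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[Sample size exponents]\label{thm:main}
Let Assumptions~\ref{ass:dom} and~\ref{ass:lln} hold, and let $d^{-1}\log N\to r$. Then $\max_{k,m}D^m_k\le r_-\le r_+$, and the following hold.
\begin{enumerate}
\item If $r>r_+$, both algorithms are accurate. If $r<r_+$, the standard algorithm collapses.
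\item If $r<r_-$, the marginal algorithm collapses.
\item If no $M_k(u,x)$ depends on $u$, the marginal algorithm is accurate for $r>r_-$, and
\begin{equation}\label{eq:ipf}
r_-=\max_{m\le n}\ \max_{0\le k_1<\dots<k_\ell\le m}\ \frac1\ell\Big(\sum_{i=1}^\ell D^m_{k_i}+\sum_{i=2}^\ell I^m_{k_{i-1},k_i}\Big).
\end{equation}
\end{enumerate}
In the accurate cases of (a) and (c), also $\gamma_m(\varphi_d)/Z_m-\heta_m(\varphi_d)\to0$ in probability for all $m\le n$ and all uniformly bounded $\varphi_d$.
\end{theorem}

The statement about standard SMC is a sequential form of the theorem of \citet{cd}, included as a benchmark. Section~\ref{sec:comparison} gives conditions under which $r_-=r_+$.

For some proposals $r_-$ vanishes although $r_+$ does not. The next result, proved in Appendix~\ref{app:hell}, shows that in product models the error for the \emph{pair} still forces $N$ to be large. Write $H^2(\mu,\mu')=\int(\sqrt\mu-\sqrt{\mu'})^2$, and let a superscript $(i)$ refer to coordinate $i$.

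\begin{theorem}[Lower bound for arbitrary proposals]\label{thm:hell}
Consider product models whose coordinates satisfy Assumption~\ref{ass:dom}, and put
\[
\mathcal H_d=\max_{0\le k\le m\le n}\ \sum_{i=1}^dH^2\big(P^{m,(i)}_{k-1,k},R^{(i)}_{k-1,k}\big).
\]
If $\mathcal H_d\to\infty$ and $\log N\le\mathcal H_d/80$, the marginal algorithm collapses.

Suppose in addition that the coordinates are identical, that Assumption~\ref{ass:lln} holds, and that $P^{m,(1)}_{k-1,k}\le\Gamma R^{(1)}_{k-1,k}$ for all $k\le m\le n$. Then the marginal algorithm collapses whenever $d^{-1}\log N\to r<r_+/\{80(2+\log\Gamma)\}$.
\end{theorem}

A finite $\Gamma$ exists if each coordinate satisfies the boundedness conditions of \citet{cj}. The sample sizes needed by the two algorithms are then polynomially related.

The gap between $r_-$ and $r_+$ cannot in general be closed by a single critical exponent, as Appendix~\ref{app:nonmono} shows.

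\begin{prop}[Absence of a threshold]\label{prop:nonmono}
There is a product of identical finite-state models, with $n=3$ and satisfying Assumptions~\ref{ass:dom} and~\ref{ass:lln}, for which $1.9<r_+<2$ and the marginal algorithm is accurate for $r=0.15$, collapses for $r=0.6$, and is accurate for $r=2$.
\end{prop}

In this model marginalization is worth its quadratic cost at $r=0.15$, since $2r<r_+$.

\subsection{Method of proof}

We plant a path $\xi_{0:m}\sim P^m$ among the particles. The resulting law has density $Z_m$ with respect to the law of the algorithm, and accuracy depends on whether the planted path carries a small share $\rho_k$ of the estimate at each time. This is the spine method of \citet{lpp}, and for standard SMC it is the conditional algorithm of \citet{adh}. For marginal SMC we use the representation of $Z_m$ as a sum over index paths \citep{aitchison,lai}.

The difficulty is that the marginal weight is a ratio of two random sums, neither of which need be close to its mean. We split each sum according to the last time $j$ at which its terms meet the planted path. Up to factors that are bounded in probability, this determines the numerator and bounds the denominator from above (Lemma~\ref{lem:est}). Both bounds involve the same earlier shares $\rho_j$, and comparing them gives the recursion~\eqref{eq:rec}. Theorem~\ref{thm:hell} applies the same splitting to the square root of the proposal density.

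With independent proposals, $Z_m$ is a product-form estimator \citep{aitchison,kuntz}. The maximum over subsets in~\eqref{eq:ipf} parallels the rate conditions for resolvability of multiple-access channels \citep{steinberg}.

\subsection{Comparison of exponents}
\label{sec:comparison}

For $k\ge1$ let
\[
\lambda^m_k=\min_{-1\le j\le k-2}\big\{\kappa^m_{j,k}+I^m_{k-1,k}-I^m_{j,k}\big\}.
\]
The $j$th term is the divergence rate of $P^m_{j,k-1,k}$ from $R_{j,k}(x_j,x_k)P^m(x_{k-1}|x_j)$. Under the latter law, $x_k$ is proposed from a separate descendant of $x_j$ instead of from $x_{k-1}$. Thus $\kappa^m_k\le\lambda^m_k$ means that the proposal does at least as well from the true parent as from any such relative. The two corollaries below are proved in Appendix~\ref{app:cor}.

\begin{corollary}[Equality of exponents]\label{cor:nogain}
Under Assumptions~\ref{ass:dom} and~\ref{ass:lln}, for all $0\le l<k\le m\le n$,
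\begin{equation}\label{eq:window}
r_-\ge\min\Big\{\kappa^m_{l+1},\dots,\kappa^m_k,\ \frac{\lambda^m_{l+1}+\dots+\lambda^m_k}{k-l+1}\Big\}.
\end{equation}
Let $(k,m)$ attain $r_+$. If $k=0$, then $r_-=r_+$. If $k\ge1$, the following hold.
\begin{enumerate}
\item If $2\kappa^m_k\le\lambda^m_k$, then $r_-=r_+$. This is the case whenever $2\kappa^m_k\le I^m_{k-1,k}-I^m_{k-2,k}$, the rate of the conditional mutual information of $X_{k-1}$ and $X_k$ given $X_{k-2}$.
\item If $\kappa^m_k\le\lambda^m_k$, then $2r_-\ge r_+$. An accurate $O(N^2)$ implementation then has a cost exponent at least that of standard SMC.
\end{enumerate}
\end{corollary}

As an example, take identical coordinates with $U_k\equiv1$, and let the dynamics $K$ and the proposal $M$ both preserve $\pi=\heta_0=M_0$. The exact marginal weights equal one. The asymptotic variances of \citet{cj} are then the same as for the perfect proposal $M=K$, and are bounded in $d$ for bounded test functions. Nevertheless, suppose that $\kappa=\KL(\pi\otimes K\|\pi\otimes M)$ is positive, and at most half of the finite mutual information of $\pi\otimes K$. By (a) with $k=1$, both algorithms have the threshold $N=e^{\kappa d}$.

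Over long runs of equally hard steps, \eqref{eq:window} removes the factor $2$ from (a). We illustrate this with $d$ independent copies of
\[
X_k=aX_{k-1}+\sigma V_k,\qquad Y_k=X_k+\tau W_k\qquad(k\ge1),
\]
where $a\ne0$, $\sigma,\tau>0$, and the noises are independent standard normal variables. Let $v$ be the stationary filtering variance, given by $v^{-1}=\tau^{-2}+(a^2v+\sigma^2)^{-1}$, and let $X_0\sim M_0=\mathcal N(0,v)$. Put
\[
c=a^2/\sigma^2,\qquad J_0=0,\qquad J_{t+1}=\frac{a^2}{\sigma^2+(\tau^{-2}+J_t)^{-1}},\qquad J=\lim_{t\to\infty}J_t .
\]

\begin{corollary}[Locally optimal proposal]\label{cor:gauss}
In this model let $M_k(x_{k-1},x_k)=p(x_k|x_{k-1},y_k)$. For almost all data generated by the model,
\[
\lim_{n\to\infty}r_+=\tfrac12\log\{(1+vJ_1)(1+vJ)\},\qquad
\lim_{n\to\infty}r_-\ge\tfrac12\log\{(1+vJ_1)(1+v\min(J,c-J_1))\}.
\]
The two limits are equal if $J+J_1\le c$, in particular if $|a|\le1$ and $\sigma^2\le\frac34\tau^2$. For all parameter values, $2r_->r_+$ once $n$ is large enough.
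\end{corollary}

\section{Discussion}
\label{sec:discussion}

Marginalization never increases the variance of unnormalized estimates, but the asymptotic variance can overstate its benefit by an exponential factor. In high dimension, the mixtures in~\eqref{eq:weights} need not be close to their limits at the sample sizes for which standard SMC starts to work. Under Assumption~\ref{ass:lln}, a quadratic implementation can have a smaller cost exponent only if, at every hardest step, the proposal does worse from the true parent than from a relative. Under the condition of Corollary~\ref{cor:nogain}(a), even a linear-time evaluation of the marginal weights would not reduce the cost exponent.

The lower bounds concern normalizing constants. They do not exclude useful estimates of particular low-dimensional expectations, nor savings by subexponential factors. All results use multinomial resampling, and $d$ tends to infinity before $n$. When $r_-<r_+$ and the proposal depends on the parent, we have not determined the set of rates at which the marginal algorithm is accurate. By Proposition~\ref{prop:nonmono}, that set need not be an interval.

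\appendix

\section{Notation}
\label{app:notation}

Let $\Prob$ be the law of the algorithm. The \emph{system} consists of the particles and, for the standard algorithm only, the indices of their parents. For both algorithms and every $f\ge0$, Assumption~\ref{ass:dom} and~\eqref{eq:weights} give
\begin{equation}\label{eq:unbiased}
\E[w_k^if(X_k^i)\mid\text{system up to time }k-1]=\gamma_{k-1}(Q_kf)/N .
\end{equation}
Hence $\E\gamma_k(f)=\heta_k(f)$.

Write $Q_{j,k}=Q_{j+1}\cdots Q_k$, with $Q_{k,k}$ the identity. When the horizon $m$ is fixed we drop it from the notation and put $h_k=Q_{k,m}1$. Then $h_{-1}=h_m=1$ and
\begin{equation}\label{eq:marg}
P_j=\heta_jh_j,\qquad P_{j,k}=\heta_j(x_j)Q_{j,k}(x_j,x_k)h_k(x_k),\qquad R_{j,k}=\heta_j(x_j)(Q_{j,k-1}M_k)(x_j,x_k).
\end{equation}

For nonnegative random variables indexed by $d$, we write $A\lesssim B$ if $A\le TB$ for a tight sequence $T$. We write $A\asymp B$ if also $B\lesssim A$. By Markov's inequality, $A\lesssim B$ holds if $A/B$ has mean at most one, or if $B$ bounds a conditional expectation of $A$.

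Under $P$, each of the ratios
\[
\frac{\eta_k}{P_k},\qquad \frac{R_{j,k}P_k}{P_{j,k}\eta_k},\qquad \frac{P(x_k|x_j)}{P(x_k|x_{j'})}\quad(j<j'<k)
\]
has mean at most one, the last by the Markov property. Therefore
\begin{equation}\label{eq:dp}
1\lesssim P_k/\eta_k\lesssim P_{j,k}/R_{j,k},
\end{equation}
and under Assumption~\ref{ass:lln},
\begin{equation}\label{eq:order}
0\le D_k\le\kappa_{j,k},\qquad 0=I_{-1,k}\le I_{0,k}\le\dots\le I_{k-1,k}.
\end{equation}

\section{Proof of Proposition~\ref{prop:finite}}
\label{app:finite}

Let $\varphi\ge0$. Let $F_k(\gamma)$ be the $q$th moment of $\gamma_n(\varphi)$ when the standard algorithm is started at time $k$ from $\gamma_k=\gamma$. We claim that $F_k(\gamma)=\gamma^{\otimes q}(f_k)$ for a function $f_k$ with values in $[0,\infty]$.

This holds for $k=n$. Suppose that it holds for $k$, and expand $\gamma_k^{\otimes q}(f_k)$ over $q$-tuples of indices. By~\eqref{eq:weights}, a tuple with $\ell$ distinct entries has conditional expectation
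\[
N^{-q}Z_{k-1}^{q-\ell}\,\gamma_{k-1}^{\otimes\ell}(g),
\]
where $g\ge0$ does not depend on $\gamma_{k-1}$. Since $Z_{k-1}^{q-\ell}=\gamma_{k-1}^{\otimes(q-\ell)}(1)$, the claim holds for $k-1$.

Let $\mathcal A_k$ be the algorithm that uses marginal weights up to time $k$ and standard weights afterwards. Thus $\mathcal A_0$ is the standard algorithm and $\mathcal A_n$ is the marginal one. The pair $(\gamma_{k-1},X_k^{1:N})$ has the same law under $\mathcal A_{k-1}$ and $\mathcal A_k$. Given this pair, the parents are independent, and the $i$th has law proportional to $\gamma_{k-1}(\rmd u)M_k(u,X_k^i)$. The standard weights are therefore conditionally independent, and their conditional means are the marginal weights.

For fixed positions, $F_k(\gamma_k)$ is a polynomial in the weights with nonnegative coefficients. By independence and Jensen's inequality, replacing the weights by their means does not increase the expectation of any monomial. The $q$th moment under $\mathcal A_k$ is thus at most that under $\mathcal A_{k-1}$. This proves the first assertion.

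For real $\varphi$ and $q=2$, the inequalities for $|\varphi|$ show that all the terms above are absolutely integrable. The same induction gives $F_k(\gamma)=\gamma^{\otimes2}(f_k)$, now with $f_k$ signed but with $f_k(x,x)=F_k(\delta_x)\ge0$. Replacing the weights by their means leaves the expectations of the off-diagonal terms unchanged and does not increase those of the diagonal terms. Both estimators have mean $\heta_n(\varphi)$, so their variances are ordered. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix $m\le n$ and define a law $\Prob^*$ as follows. Draw $\xi_{0:m}\sim P$ and independent uniform indices $b_0,\dots,b_m\in\{1,\dots,N\}$. At time $k$ set $X_k^{b_k}=\xi_k$. In the standard algorithm, give this particle the parent $b_{k-1}$. Generate the other $N-1$ particles and compute all weights as usual. By Assumption~\ref{ass:dom} and induction, $\nu_k(\xi_k)$ and $w_k^{b_k}$ are almost surely positive. Define
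\[
\rho_k=w_k^{b_k}h_k(\xi_k),\qquad\rho_{-1}=1 .
\]
Densities without arguments are evaluated along $\xi$. The symbols $\lesssim$ and $o_P(1)$ refer to $\Prob^*$. The proof uses Lemmas~\ref{lem:est} and~\ref{lem:crit}, which are established in Appendix~\ref{app:aux}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:order}, $s_k(r)\ge D_k-r$, so $r_-\ge\max D^m_k$. If $s_i(r_+)\le0$ for all $i<k$, then $\alpha_k(r_+)\le I_{k-1,k}$. The term $j=k-1$ in~\eqref{eq:rec} then gives $s_k(r_+)\le\kappa_k-r_+\le0$. Hence $r_-\le r_+$.

(a) Let $r>r_+$, and suppose that $\rho_j=o_P(1)$ for $0\le j<k$. Each ratio $(Q_{j,k-1}1)(\xi_j)/h_j(\xi_j)$ has mean at most one, so Lemma~\ref{lem:est}(a) with $f=1$ gives $Z_{k-1}\lesssim1$. By Lemma~\ref{lem:est}(b),
\[
\rho_k\le e^{d(\kappa_k-r+o_P(1))}=o_P(1).
\]
By induction this holds for all $k\le m$, and Lemma~\ref{lem:crit}(a) gives $Z_m\to1$.

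Now let $r<\kappa^m_k$ for some $k,m$. For the standard algorithm, Lemma~\ref{lem:est}(b) gives $\rho_k\ge e^{d(\kappa_k-r-o_P(1))}$ on the event $\cB_\varepsilon$ of Lemma~\ref{lem:crit}. But $\rho_k\le1/\varepsilon$ on this event. So $\Prob^*(\cB_\varepsilon)\to0$ for every $\varepsilon$, and the algorithm collapses by Lemma~\ref{lem:crit}(b).

(b) Put $\hat s_k=d^{-1}\log\rho_k$. By Assumption~\ref{ass:lln},
\[
\frac{P_{j,k}}{P_j}=P_k\,e^{d(I_{j,k}+o_P(1))},\qquad
\frac{R_{j,k}}{P_j}=P_k\,e^{d(I_{j,k}-\kappa_{j,k}+o_P(1))}.
\]
On $\cB_\varepsilon$ we have $Z_{k-1}\ge\varepsilon$, so Lemma~\ref{lem:est}(c) yields
\begin{equation}\label{eq:key}
\hat s_k\ge\min_{-1\le j<k}\Big\{\kappa_{j,k}+\Big[\max_{-1\le i<k}(\hat s_i+I_{i,k})-\hat s_j-I_{j,k}\Big]\Big\}-r-o_P(1).
\end{equation}

We show by induction that $\hat s_k\ge s_k(r)-o_P(1)$ on $\cB_\varepsilon$. This is true for $k=-1$. The square bracket in~\eqref{eq:key} is nonnegative, as the choice $i=j$ shows. It is also at least $\alpha_k(r)-I_{j,k}-o_P(1)$, by the induction hypothesis and because $\hat s_j\le d^{-1}\log(1/\varepsilon)$ on $\cB_\varepsilon$. Comparison with~\eqref{eq:rec} completes the induction.

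If $r<r_-$, then $s^m_k(r)>0$ for some $k\le m$. Since $\rho_k\le1/\varepsilon$ on $\cB_\varepsilon$, we get $\Prob^*(\cB_\varepsilon)\to0$ for this $m$ and every $\varepsilon$. The algorithm collapses by Lemma~\ref{lem:crit}(b).

(c) Here $\nu_k=\eta_k$ and $R_{j,k}=P^{k-1}_j\eta_k$. Since $P^{k-1}_j\lesssim P^m_j$, we have $\kappa_{j,k}\ge D_k+I_{j,k}$. The minimum in~\eqref{eq:rec} is therefore attained at $j=-1$, and
\[
s_k(r)=D_k-r+\max_{-1\le i<k}\{s_i(r)+I_{i,k}\}.
\]
Unrolling this recursion shows that $s_k(r)$ is the maximum of
\[
\sum_{i=1}^\ell D_{k_i}+\sum_{i=2}^\ell I_{k_{i-1},k_i}-\ell r
\]
over $0\le k_1<\dots<k_\ell=k$. This proves~\eqref{eq:ipf}. By Lemma~\ref{lem:est}(c),
\[
\rho_k=\frac{A_k}{N\eta_k}\asymp\frac{P_k}{N\eta_k}\sum_{j=-1}^{k-1}\rho_j\frac{P_{j,k}}{P_jP_k},
\]
so $\hat s_k=s_k(r)+o_P(1)$ by induction. For $r>r_-$ all the $s_k(r)$ with $k\ge0$ are negative, and Lemma~\ref{lem:crit}(a) applies.

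For the last assertion we may assume that $1\le\varphi_d\le2$. Stop at time $m$ and multiply $Q_m(u,x)$ by $\varphi_d(x)/\heta_m(\varphi_d)$. This leaves the particles unchanged. It also leaves the constants in Assumption~\ref{ass:lln} unchanged, because $P^m$ changes by a factor between $1/2$ and $2$. Accuracy for the modified model says that $\gamma_m(\varphi_d)/\heta_m(\varphi_d)\to1$.
\end{proof}

\subsection{Auxiliary results for the proof of Theorem~\ref{thm:main}}
\label{app:aux}

These lemmas use only Assumption~\ref{ass:dom}.

\begin{lemma}[Change of measure]\label{lem:com}
Under $\Prob^*$, the system up to time $m$ has density $Z_m$ with respect to $\Prob$. For $k\le m$, the triple formed by the system up to time $k-1$, the index $b_{k-1}=b$ and the point $\xi_k=x$ has density
\begin{equation}\label{eq:dens}
w_{k-1}^b\,Q_k(X_{k-1}^b,x)\,h_k(x)
\end{equation}
with respect to the product of $\Prob$, counting measure and $\rmd x$. For $k=0$ there is a single index, of weight one.
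\end{lemma}

\begin{proof}
For the marginal algorithm, the joint density of the system and $b_{0:m}$ with respect to $\Prob$ and counting measure is
\[
\prod_{k=0}^m\frac{Q_k(X_{k-1}^{b_{k-1}},X_k^{b_k})}{N\nu_k(X_k^{b_k})}.
\]
Summing successively over $b_0,\dots,b_{m-1}$ and using~\eqref{eq:weights} gives $w_m^{b_m}$. For the standard algorithm, the joint density vanishes unless $b_{0:m}$ is an ancestral line, and it then equals $\prod_k(w_k^{b_k}/w_{k-1}^{b_{k-1}})=w_m^{b_m}$. In both cases, summing over $b_m$ gives $Z_m$.

For~\eqref{eq:dens}, apply the same computation with horizon $k-1$. The system up to time $k-1$ uses only $\xi_{0:k-1}$, and $\xi_{0:k}$ has density $P^{k-1}(x_{0:k-1})Q_k(x_{k-1},x_k)h_k(x_k)$.
\end{proof}

\begin{lemma}[Weight of the planted particle]\label{lem:est}
Let $0\le k\le m$. All sums below run over $-1\le j<k$.
\begin{enumerate}
\item For both algorithms and every $f\ge0$, which may depend on $\xi$,
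\[
\gamma_{k-1}(f)\lesssim\sum_j\rho_j\,\frac{(Q_{j,k-1}f)(\xi_j)}{h_j(\xi_j)}.
\]
\item For both algorithms, $\rho_k\lesssim Z_{k-1}P_{k-1,k}/(NR_{k-1,k})$. For the standard algorithm the two sides are equal.
\item For the marginal algorithm, $\rho_k=Z_{k-1}A_k/(NC_k)$, where
\[
A_k:=\gamma_{k-1}Q_k(\xi_k)h_k(\xi_k)\asymp\sum_j\rho_j\frac{P_{j,k}}{P_j},\qquad
C_k:=\gamma_{k-1}M_k(\xi_k)\lesssim\sum_j\rho_j\frac{R_{j,k}}{P_j}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathcal G_j$ be generated by $\xi_{0:m}$, $b_{0:m}$ and the system up to time $j$. Applying~\eqref{eq:unbiased} to the $N-1$ particles that are not planted gives
\begin{equation}\label{eq:step}
\E^*\big[\gamma_j(f)-w_j^{b_j}f(\xi_j)\mid\mathcal G_{j-1}\big]\le\gamma_{j-1}(Q_jf).
\end{equation}
Hence $\gamma_j(f)\lesssim w_j^{b_j}f(\xi_j)+\gamma_{j-1}(Q_jf)$. Iterate this from $j=k-1$ down to $j=0$.

(b) By~\eqref{eq:marg}, $P_{k-1,k}/R_{k-1,k}=Q_kh_k/M_k$. This settles the standard case. In the marginal case, \eqref{eq:dens} shows that, given $\xi_k$ and the system up to time $k-1$, the index $b_{k-1}$ has probabilities proportional to $w^b_{k-1}Q_k(X^b_{k-1},\xi_k)$. The conditional mean of $(M_k/Q_k)(\xi_{k-1},\xi_k)$ is thus at most
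\[
\frac{\gamma_{k-1}M_k(\xi_k)}{\gamma_{k-1}Q_k(\xi_k)}=\frac{Z_{k-1}}{Nw_k^{b_k}},
\]
and the claim follows.

(c) The identity is~\eqref{eq:weights}. The two upper bounds follow from~\eqref{eq:marg} and part (a), with $f=Q_k(\cdot,\xi_k)$ and $f=M_k(\cdot,\xi_k)$. For the lower bound on $A_k$, sum~\eqref{eq:dens} over $b$ to obtain
\[
\E^*\Big[\frac{\gamma_jQ_{j,k}(\xi_k)}{\gamma_{k-1}Q_k(\xi_k)}\Big]\le\E\int\gamma_jQ_{j,k}(x)h_k(x)\,\rmd x=\heta_j(h_j)=1 .
\]
Therefore $A_k\gtrsim\gamma_jQ_{j,k}(\xi_k)h_k(\xi_k)\ge\rho_jP_{j,k}/P_j$ for every $j$.
\end{proof}

\begin{lemma}[Accuracy and collapse]\label{lem:crit}
For $0<\varepsilon<1$, let $\cB_\varepsilon=\cB^m_\varepsilon$ be the event that $Z_k\ge\varepsilon$ and $\gamma_k(h_k)\le1/\varepsilon$ for all $k\le m$. On this event every $\rho_k$ is at most $1/\varepsilon$. For both algorithms the following hold.
\begin{enumerate}
\item If $\rho_k\to0$ in $\Prob^*$-probability for $0\le k\le m$, then $Z_m\to1$ in $\Prob$-probability.
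\item If the algorithm does not collapse, there are $\delta>0$ and a subsequence along which $\Prob(\cB^m_\varepsilon)\ge\delta$ for all $m\le n$ and all small $\varepsilon$. Moreover, $\Prob^*(\cB)\ge\varepsilon\Prob(\cB)$ for every event $\cB\subset\cB^m_\varepsilon$ determined by the system up to time $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $t>0$ and let $G_k=\{\rho_0,\dots,\rho_k\le t\}$. By~\eqref{eq:step},
\[
\E^*[1_{G_k}\gamma_k(h_k)]\le t+\E^*[1_{G_{k-1}}\gamma_{k-1}(h_{k-1})].
\]
Hence $\E^*[1_{G_m}Z_m]\le1+(m+1)t$. Lemma~\ref{lem:com} gives $\E^*[1/Z_m]\le1$, so
\[
\E^*\big[1_{G_m}(Z_m+Z_m^{-1}-2)\big]\le(m+1)t+2\Prob^*(G_m^c).
\]
As $t$ is arbitrary, $Z_m\to1$ in $\Prob^*$-probability. Finally, $\Prob(|Z_m-1|\le u)\ge\Prob^*(|Z_m-1|\le u)/(1+u)$ for every $u>0$, which gives convergence under $\Prob$.

(b) For some $\delta>0$ we have $\Prob(\min_{k\le n}Z_k\ge2\delta)\ge2\delta$ along a subsequence. By Markov's inequality, $\Prob(\gamma_k(h_k)>1/\varepsilon)\le\varepsilon$. The first claim therefore holds for $\varepsilon\le\delta/(n+1)$. The second follows from Lemma~\ref{lem:com}, since $Z_m\ge\varepsilon$ on $\cB$.
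\end{proof}

\section{Proof of Theorem~\ref{thm:hell}}
\label{app:hell}

Suppose that the marginal algorithm does not collapse, and work along the subsequence of Lemma~\ref{lem:crit}(b). Put $L=\log N$. Below, $C$ denotes constants that do not depend on $d$.

For $k\ge1$, call a particle of time $k-1$ \emph{heavy} if its weight is at least $\varepsilon Z_{k-1}/N^2$. The other particles contribute mass at most $\varepsilon/N$ to $\nu_k$. The set on which they supply more than half of the density $\nu_k$ thus has $\nu_k$-mass at most $2\varepsilon/N$. With $\Prob$-probability at least $1-2n\varepsilon$, no particle falls in this set at any time.

Let $\cB$ be the part of $\cB^m_\varepsilon$ on which no particle does so up to time $m$. Fix $\varepsilon$ small. By Lemma~\ref{lem:crit}(b), $\Prob^*(\cB)$ is bounded away from zero for every $m$. Consequently, if $1\lesssim c_d$ on $\cB$ for a deterministic sequence $c_d$, then $c_d$ is bounded away from zero.

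\paragraph{One-time marginals.}
By Lemma~\ref{lem:est}(c) and~\eqref{eq:dp},
\[
\rho_k\gtrsim\frac{Z_{k-1}}N\min_j\frac{P_{j,k}}{R_{j,k}}\gtrsim\frac{Z_{k-1}P_k}{N\eta_k}.
\]
On $\cB$ this gives $1\lesssim N\eta_k/P_k\lesssim N(\int\sqrt{P_k\eta_k})^2$, where the last step is Markov's inequality for $\sqrt{\eta_k/P_k}$. The integral is a product over the coordinates of factors $1-H^2/2\le e^{-H^2/2}$. Thus
\begin{equation}\label{eq:h1}
\sum_iH^2\big(P_k^{m,(i)},\eta_k^{(i)}\big)\le L+C\qquad(0\le k\le m\le n).
\end{equation}
This bounds the terms of $\mathcal H_d$ with $k=0$.

From now on let $1\le k\le m$, and put $e_i=H(P^{m,(i)}_{k-1},\heta^{(i)}_{k-1})$. Apply~\eqref{eq:h1} at time $k-1$ with the horizons $m$ and $k-1$. The triangle inequality gives
\begin{equation}\label{eq:h2}
\sum_ie_i^2\le4(L+C).
\end{equation}

\paragraph{Transitions.}
On $\cB$, heavy particles have weight at least $\varepsilon^2/N^2$ and supply at least half of $C_k$. With $f=\sqrt{M_k(\cdot,\xi_k)}$, Lemma~\ref{lem:est}(a) therefore gives, on $\cB$,
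\[
\sqrt{C_k}\le\sqrt2\sum_{b\text{ heavy}}\sqrt{w^b_{k-1}}\,f(X^b_{k-1})\le\frac{\sqrt2N}{\varepsilon}\gamma_{k-1}(f)\lesssim N\sum_j\frac{(Q_{j,k-1}f)(\xi_j)}{h_j(\xi_j)}.
\]
On the other hand, \eqref{eq:dens} implies $\E^*[1/\rho_{k-1}]\le N$. Hence
\[
A_k\ge\rho_{k-1}P(\xi_k|\xi_{k-1})\gtrsim P(\xi_k|\xi_{k-1})/N.
\]
Since $\rho_k\le1/\varepsilon$ and $Z_{k-1}\ge\varepsilon$ on $\cB$, we have $C_k\gtrsim P(\xi_k|\xi_{k-1})/N^2$ there. Combining the two bounds on $C_k$ gives
\begin{equation}\label{eq:h3}
1\lesssim N^2\sum_j\frac{(Q_{j,k-1}f)(\xi_j)}{h_j(\xi_j)\sqrt{P(\xi_k|\xi_{k-1})}}\qquad\text{on }\cB .
\end{equation}

Define the unit vectors $\mathbf m(u)=\sqrt{M_k(u,\cdot)}$ and $\mathbf p(u)=\sqrt{P(\cdot\,|x_{k-1}=u)}$ in $L^2(\rmd x)$. Conditional laws are chosen arbitrarily, coordinate by coordinate, where they are undefined. Let $\mu_j$ be the law of $(X,U,V)$ under which $(X,V)\sim P^{k-1}_{j,k-1}$ and, given $(X,V)$, the variable $U$ has law $P^m(\rmd x_{k-1}|x_j=X)$. For $j=k-1$ this means $U=V=X\sim\heta_{k-1}$.

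By~\eqref{eq:marg}, the $j$th term of the sum in~\eqref{eq:h3} has mean at most
\[
\E_{\mu_j}\langle\mathbf m(V),\mathbf p(U)\rangle=\prod_{i=1}^d\big(1-\beta_{j,i}^2/2\big),
\]
where $\beta_{j,i}^2$ is the value of $\E_{\mu_j}\|\mathbf m(V)-\mathbf p(U)\|^2$ for coordinate $i$. Hence, for each $d$, some $j$ satisfies
\begin{equation}\label{eq:h4}
\sum_i\beta_{j,i}^2\le4(L+C).
\end{equation}

\paragraph{Passing from a relative to the parent.}
We now work within coordinate $i$. Define $\mu_j'$ in the same way as $\mu_j$, but with $(X,V)\sim P^m_{j,k-1}$. Its density with respect to $\mu_j$ is $h_{k-1}(V)$, so $H(\mu_j,\mu'_j)=e_i$. Since $\|\mathbf m-\mathbf p\|\le\sqrt2$, the triangle inequality in $L^2$ gives
\[
\big(\E_{\mu'_j}\|\mathbf m(V)-\mathbf p(U)\|^2\big)^{1/2}\le\beta_{j,i}+\sqrt2e_i .
\]

Under $\mu'_j$, the variables $U$ and $V$ are i.i.d.\ given $X$. With all means and variances conditional on $X$,
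\begin{align*}
\E\|\mathbf m(U)-\mathbf p(U)\|^2&\le\|\E\mathbf m(U)-\E\mathbf p(U)\|^2+2\operatorname{var}\mathbf m(U)+2\operatorname{var}\mathbf p(U)\\
&\le2\,\E\|\mathbf m(V)-\mathbf p(U)\|^2 .
\end{align*}
The left side averages over $X$ to $H^2(P_{k-1,k},P_{k-1}\otimes M_k)$. Also $H(P_{k-1}\otimes M_k,R_{k-1,k})=e_i$. Therefore
\[
H\big(P^{m,(i)}_{k-1,k},R^{(i)}_{k-1,k}\big)\le\sqrt2\beta_{j,i}+3e_i .
\]

By Minkowski's inequality, \eqref{eq:h2} and~\eqref{eq:h4},
\[
\mathcal H_d\le(2\sqrt2+6)^2(L+C)\le78(L+C).
\]
This is impossible if $\mathcal H_d\to\infty$ and $L\le\mathcal H_d/80$, which proves the first assertion.

For the second, we use that $\KL(\mu\|\mu')\le(2+\log\Gamma)H^2(\mu,\mu')$ whenever $\mu\le\Gamma\mu'$ \citep[Lemma~5]{bm}. It gives $\mathcal H_d\ge dr_+/(2+\log\Gamma)$, and the first assertion applies. \qed

\section{Proof of Proposition~\ref{prop:nonmono}}
\label{app:nonmono}

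In the model below, the last step can be marginalized only among particles that share a label. With few particles, uneven weights at an earlier step create large groups with a common label. With more particles those weights even out and the groups disappear.

\paragraph{The model.}
We describe one coordinate. All potentials equal one, so $h_k\equiv1$.
\begin{itemize}
\item At time $0$ the state is uniform on $\{0,1\}$ under both $Q_0$ and $M_0$.
\item At time $1$ the state, called the \emph{label}, is uniform on $\{0,1\}$ and independent of the past under $Q_1$. The proposal $M_1$ copies the previous state with probability $0.9$ and flips it otherwise. The ratio $g=M_1/Q_1$ takes the values $1.8$ and $0.2$.
\item At time $2$, both $Q_2$ and $M_2$ keep the label and append a uniform $z\in\{1,\dots,20\}$.
\item At time $3$, both kernels keep the label and replace $z$ by $z'$. Under $Q_3$, $z'$ is uniform. The ratio $g'=M_3/Q_3$ equals $e^{-40}$ if $z'=z$, and $(20-e^{-40})/19$ otherwise.
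\end{itemize}

For independent uniform arguments,
\[
(\E\sqrt g)^2=0.8,\qquad\E g^2=1.64,\qquad\E g'^2\le20/19,\qquad-\E\log g<0.6,\qquad1.9<-\E\log g'<2 .
\]
Thus $r_+=-\E\log g'\in(1.9,2)$, and accuracy at $r=2$ follows from Theorem~\ref{thm:main}(a). From now on, $g$ and $g'$ denote the products over the $d$ coordinates.

\paragraph{Reduction to two importance samplers.}
Clearly $Z_0=1$ and $Z_2=Z_1$. For $k\in\{1,3\}$, put $\pi_k=\gamma_{k-1}Q_k/Z_{k-1}$ and $\Lambda_k=N\nu_k/\pi_k$. Then $Z_k/Z_{k-1}=\sum_i1/\Lambda_k(X_k^i)$. Let $X\sim\pi_k$ given the past.

If $\Lambda_k(X)\to\infty$ in probability, then $Z_k/Z_{k-1}\to1$. Indeed, the terms with $\Lambda_k\ge t$ sum to a variable with conditional mean $\pi_k(\Lambda_k\ge t)$ and conditional variance at most $1/t$. The other terms have total conditional mean $\pi_k(\Lambda_k<t)$.

If $\Lambda_k(X)\to0$ in probability, then $Z_k/Z_{k-1}\to0$. Indeed, the expected number of particles with $\Lambda_k\le t$ is at most $t$, and the other terms have total conditional mean $\pi_k(\Lambda_k>t)$.

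Here $\pi_1$ is uniform. Under $\pi_3$, the label $x$ is that of a uniformly chosen particle of time $2$, and $z'$ is uniform. If $n_x$ particles of time $2$ carry the label $x$, then
\[
\Lambda_1(x)=\sum_{i=1}^Ng(X_0^i,x),\qquad\Lambda_3(x,z')=\frac N{n_x}\sum_{i\text{ with label }x}g'(z^i,z').
\]
The $z^i$ are i.i.d.\ uniform and independent of the labels. Given $\gamma_1$, the chosen label has law $\gamma_1/Z_1$. Given also this label, $n_x-1$ is binomial with parameters $N-1$ and $\gamma_1(\{x\})/Z_1$. By~\eqref{eq:unbiased}, a set that is determined at time $0$ and has vanishing $\pi_1$-mass also has vanishing $\gamma_1$-mass.

\paragraph{The rate $r=0.15$.}
A uniform binary vector differs from a given one in at most $d/4$ places with probability $e^{-d(\theta+o(1))}$, where $\theta=\frac14\log\frac12+\frac34\log\frac32<0.14$. With probability tending to one, some $X_0^i$ is this close to $X$. Then $\Lambda_1(X)\ge(1.8^3\cdot0.2)^{d/4}\to\infty$. Hence $Z_1\to1$.

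Next, $\E\Lambda_1(X)^{1/2}\le N\,0.8^{d/2}$, and $0.15+0.07<\log(1/0.8)$. By Markov's inequality, $\Lambda_1\le Ne^{-0.07d}$ outside a set of vanishing $\pi_1$-mass. With probability tending to one, the chosen label therefore has $\gamma_1(\{x\})\ge e^{0.07d}/N$, and so $n_x\ge e^{0.06d}$.

Given the labels, $\Lambda_3/N$ has mean one and variance at most $(20/19)^d/n_x$. This tends to zero because $\log(20/19)<0.06$. So $\Lambda_3\to\infty$ and $Z_3\to1$.

\paragraph{The rate $r=0.6$.}
Since $\log1.64<0.6$, Chebyshev's inequality gives $\Lambda_1(X)/N\to1$. Hence $Z_1\to1$, and all but a vanishing part of the mass of $\gamma_1$ lies in $S=\{N/2\le\Lambda_1\le2N\}$.

On $S$ we have $\nu_1\le2^{1-d}$. The expected weight of the particles in $S$ that share their position with another particle is thus at most $N2^{1-d}$, which tends to zero because $0.6<\log2$. With probability tending to one, the chosen label therefore has $\gamma_1(\{x\})\le2/N$, and so $n_x$ is tight.

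By the law of large numbers, $\Lambda_3\le Ne^{-1.9d}$ with probability tending to one. So $\Lambda_3\to0$ and $Z_3\to0$. \qed

\section{Proofs of Corollaries~\ref{cor:nogain} and~\ref{cor:gauss}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:nogain}]
Take $r=r_-$, so that $-r\le s_i(r)\le0$ for all $i$. Suppose that $r<\kappa_i$ for all $l<i\le k$. For such $i$, the minimum in~\eqref{eq:rec} is not attained at $j=i-1$, since that would give $s_i(r)>0$. As $\alpha_i(r)\ge s_{i-1}(r)+I_{i-1,i}$, we obtain
\[
s_i(r)\ge s_{i-1}(r)+\lambda_i-r .
\]
Summing gives $0\ge s_k(r)\ge-r+\sum_{i=l+1}^k(\lambda_i-r)$. This proves~\eqref{eq:window}.

If $r_+$ is attained at $k=0$, then $r_+=D^m_0\le r_-$. Otherwise take $l=k-1$ to get $r_-\ge\min(\kappa_k,\lambda_k/2)$. This gives (a) and (b), since $\lambda_k\ge I_{k-1,k}-I_{k-2,k}$ by~\eqref{eq:order}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
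All the log-ratios in Assumption~\ref{ass:lln} are quadratic in jointly Gaussian variables. The assumption therefore holds almost surely, with constants given by expectations over $(X,Y)$ for one coordinate. The number $J_t$ is the precision that the next $t$ observations carry about the current state, and $J_t\uparrow J<c$.

For $k\ge1$ we have $Q_k/M_k=p(y_k|x_{k-1})/p(y_k|y_{1:k-1})$. Hence
\begin{align*}
\kappa^m_k&=I(X_{k-1};Y_k\mid Y_{1:k-1})+I(X_k;Y_{k+1:m}\mid Y_{1:k})\\
&=\tfrac12\log(1+vJ_1)+\tfrac12\log(1+vJ_{m-k}).
\end{align*}
Also $\kappa^m_0=\frac12\log(1+vJ_m)$. This gives the limit of $r_+$.

Fix $j\le k-2$, and let $v_j\le v$ be the variance of $X_{k-1}$ given $X_j$ and $Y_{1:k-1}$. Under $P^m$, the law of $X_{k-1}$ given $X_j$ has precision $v_j^{-1}+J_{m-k+1}$. Its law given $(X_j,X_k)$ is $\mathcal N(\mu,t)$ for some $\mu$, with $t^{-1}=v_j^{-1}+c$. Thus
\[
I_{k-1,k}-I_{j,k}=\tfrac12\log\frac{1+v_jc}{1+v_jJ_{m-k+1}} .
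\]

By the chain rule, $\kappa_k-\kappa_{j,k}$ is the expected divergence of $\mathcal N(\mu,t)$ from the law of $X_{k-1}$ given $(X_j,X_k)$ under $R^k$. The latter is obtained by dividing $\mathcal N(\mu,t)$ by $p(y_k|x)\propto\exp\{-J_1(x-y_k/a)^2/2\}$ and renormalizing. With $\zeta=\mu-y_k/a$, a Gaussian integral gives this divergence as
\[
-\tfrac12\log(1-J_1t)-\frac{J_1t}2+\frac{J_1^2t\,\zeta^2}{2(1-J_1t)}.
\]

Now $X_{k-1}-Y_k/a$ has second moment $1/J_1$, and it is the sum of $\zeta$ and the independent centred variable $X_{k-1}-\mu$. So $\E\zeta^2=1/J_1-t$, and the last two terms cancel in expectation. We conclude that
\[
\kappa_{j,k}+I_{k-1,k}-I_{j,k}-\kappa_k=\tfrac12\log\frac{1+v_j(c-J_1)}{1+v_jJ_{m-k+1}}\ge\tfrac12\log\frac{1+v\min(J,c-J_1)}{1+vJ}.
\]
The right side is nonpositive, so it also bounds $\min(\kappa_k,\lambda_k)-\kappa_k$ from below. Apply~\eqref{eq:window} with $m=n$, $l=0$ and $k=\lfloor n/2\rfloor$. Since $r_-$ is nondecreasing in $n$, its limit exists and satisfies the stated bound.

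Suppose that $|a|\le1$ and $\sigma^2\le\frac34\tau^2$. We have $J_{t+1}/c=u/(1+u)$ with $u=\sigma^2/\tau^2+a^2J_t/c$. Hence $J_1\le3c/7$. As $\frac34+\frac47<\frac43$, induction gives $J\le4c/7$. So $J+J_1\le c$.

It remains to prove that $2\lim r_->\lim r_+$. If $J+J_1\le c$, the two limits are equal and positive. Otherwise, $J_1\le J<c$ gives
\[
(1+vJ_1)\big(1+v(c-J_1)\big)\ge1+vc>\{(1+vJ_1)(1+vJ)\}^{1/2},
\]
and the claim follows on taking logarithms.
\end{proof}

\end{document}
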